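# A Reweighted Empirical Bayes Envelope Is Attainable in Every Irreducible Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Hannan's theorem, a player in a repeated matrix game can earn the best-response reward against the empirical strategy of an arbitrary opponent. Mannor and Shimkin showed that this fails in stochastic games, and replaced that reward by its lower convex hull. We show that it is enough to change the way the opponent's actions are averaged. On a visit to a state, let the estimate of his strategy move by a step inversely proportional to the number of visits that the player's current strategy and estimate *predict*, instead of the number that occurred. In every known, finite, irreducible game with observed states and actions, smoothed best responses to this estimate earn its full best-response reward against any opponent, with expected error $O(t^{-1/2})$. The estimate is consistent against stationary opponents, and in self-play it yields nearly optimal strategies at the same rate. Within a natural class of recursive averages the step size is forced, at nondegenerate estimates. For arbitrary finite games, a variant approaches the epigraph of the best-response reward from the worst initial state.

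**Keywords:** Bayes envelope, Stochastic games, Regret minimization, Fictitious play, Recursive estimation.

## 1 Introduction

A decision maker, P1, controls a finite Markovian system together with an opponent, P2, about whose behavior nothing is assumed. P1 knows the rules, sees the states and the actions, and cares about his long-run average reward. He would like to be protected against a hostile opponent and to take full advantage of a weak one.

With a single state, Hannan (1957) showed that both aims can be met. Whatever P2 does, P1 can earn asymptotically as much as a best response earns against the empirical distribution of P2's actions. This quantity is the *Bayes envelope*. It is attained by a simple rule, a smoothed best response to the empirical distribution (Fudenberg and Levine, 1995).

Mannor and Shimkin (2003) asked for the corresponding theorem in stochastic games. They estimate a stationary strategy of P2 by counting his actions in each state, and call the best-response reward against it the empirical Bayes envelope (EBE). The EBE is attainable when P1 has no effect on the transitions, but they found an irreducible game with two states in which it is not. Their general solution is its lower convex hull, attained through the approachability theory of Blackwell (1956). The hull may fall short of the best-response reward even when P2 is stationary, and they suggested that such a loss is unavoidable for envelopes built on state-action frequencies. They also asked for a more direct strategy.

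Later work has mostly restricted the game or changed the benchmark. If P1 alone controls the transitions and P2 is oblivious, P1 can compete with the best stationary strategy in hindsight (Even-Dar et al., 2009; Yu et al., 2009; Neu et al., 2014). When both players affect the transitions, that goal meets computational and statistical obstacles (Abbasi-Yadkori et al., 2013; Liu et al., 2022). Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) and empirical Nash-value regret in episodic games (Liu et al., 2026) take a worst case over a set of mixed actions that the opponent has used.

This paper keeps the best-response reward as the benchmark and changes the estimate. If P2 plays $b$ in state $s$ at stage $t$, the usual estimate at $s$ moves towards $b$ by the step $1/N_t(s)$, where $N_t(s)$ counts the visits to $s$. We use instead the step

$$\frac{1}{t\,\pi_t(s)},$$

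where $\pi_t$ is the invariant distribution of P1's current stationary strategy against the current estimate. The reason is that the sensitivity of the best-response reward to the estimate at $s$ is proportional to $\pi_t(s)$. The count $N_t(s)$ reflects strategies that P1 may have abandoned, and P2 can exploit the mismatch. The predicted count cancels the sensitivity exactly.

Our main result, Theorem 3.2, is that Hannan's theorem then holds in every irreducible game, without convexification and at the optimal order $t^{-1/2}$. The strategy is a smoothed best response to the estimate, and it never solves a game. It secures the value against every opponent and the best-response reward against every stationary one.

If both players use this rule, their estimates approach the sets of optimal strategies. This gives a smoothed counterpart, for irreducible games, of the theorem of Robinson (1951). The convergence results for fictitious play in discounted zero-sum games of Leslie et al. (2020), Sayin et al. (2022) and Baudin and Laraki (2022) rely on slowly updated continuation values. Here each player solves his current decision problem afresh at every stage.

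The benchmark is only as meaningful as the estimate, so we examine the estimate too. If P2 alone controls the transitions, it agrees asymptotically with the usual one. If P1 alone controls them, the chains are aperiodic and P2 is oblivious, it agrees with the time average of P2's strategies. The two known positive cases are thus instances of one principle. We also prove that the step size is forced among recursive averages whose gain is determined by the current estimate, under nondegeneracy conditions stated in Section 5.

Two limitations should be noted. The estimate depends on the order of the observations and on P1's strategy, so the envelope is not a function of the state-action frequencies. And, like the EBE, it does not in general describe what P1 would have earned by playing differently.

Several ingredients are classical. The update is recursive Fisher scoring, or the natural gradient (Amari, 1998). Division by an invariant distribution appears in Neu et al. (2014), for transitions that the opponent cannot affect, and weighting by reach probabilities appears in fictitious play on game trees (Heinrich et al., 2015). We use entropy-regularized decision processes (e.g., Neu et al., 2017) and the perturbation identities of Schweitzer (1968) and Kakade and Langford (2002). To our knowledge, the cancellation that turns these into a Bayes envelope for jointly controlled transitions is new.

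Section 2 describes the model. Section 3 defines the strategy and proves the main theorem. Section 4 identifies the estimate in single controller games, and Section 5 shows that other gains fail. Section 6 removes irreducibility, at the price of a weaker conclusion. Section 7 lists open questions.

## 2 Model and Preliminaries

### 2.1 The Model

The game is given by:

1. finite sets $\mathcal S,\mathcal A,\mathcal B$ of states, actions of P1 and actions of P2, of sizes $S$, $A\ge2$ and $B\ge 2$;
2. a probability vector $P(s,a,b)$ on $\mathcal S$ for each $(s,a,b)$;
3. a reward $r(s,a,b)\in[0,1]$.

At stage $t$ the players see $s_t$ and choose $a_t$ and $b_t$ simultaneously, using behavioral strategies. P1 receives $r_t=r(s_t,a_t,b_t)$, and $s_{t+1}$ is drawn from $P(s_t,a_t,b_t)$. Put $\hat r_t=t^{-1}\sum_{\tau\le t}r_\tau$. Let $\mathcal F_t$ be generated by the history up to and including $s_t$.

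The sets of stationary strategies are $F$ for P1 and $G$ for P2. The mixed actions of $f\in F$ and $g\in G$ at $s$ are $f(s)$ and $g(s)$. Functions of actions are extended multilinearly, as in $r(s,f,b)$ or $P(s,f,g)$. The matrix with rows $P(s,f,g)$ is $K_{f,g}$.

We write $\|\cdot\|$ for total variation distance, maximized over states in the case of strategies. We write $\mathrm{KL}$ for relative entropy, $e_b$ for the unit mass at $b$, and $\mathrm{sp}(u)=\max u-\min u$.

The following is assumed in Sections 3 to 5.

**Assumption 1** *The game is irreducible: $K_{f,g}$ is irreducible for every $f\in F$ and $g\in G$.*

Let $D\ge 1$ bound all expected hitting and return times of these chains. A finite bound exists by compactness. The invariant distribution $\pi_{f,g}$ satisfies $\pi_{f,g}(s)\ge1/D$. Define

$$r(f,g)=\sum_s\pi_{f,g}(s)\,r(s,f,g),\qquad r^{BR}(g)=\max_{f\in F}r(f,g).$$

Both functions are continuous. The value $v$ of the game satisfies $\min_{g'} r(f,g')\le v\le r^{BR}(g)$ for all $f$ and $g$ (Filar and Vrieze, 1996).

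A *recursive estimate* starts from some $g_1\in G$ and sets

$$g_{t+1}(s_t)=(1-\gamma_t)\,g_t(s_t)+\gamma_t\,e_{b_t},\qquad g_{t+1}(s)=g_t(s)\quad(s\ne s_t),\tag{2.1}$$

where $\gamma_t\in[0,1]$ is $\mathcal F_t$-measurable. The step is therefore fixed before P2's action is seen. The choice $\gamma_t=1/N_t(s_t)$ gives the usual empirical strategy, denoted by $g^+_{t+1}$. Once all states have been visited, $r^{BR}(g^+_{t+1})$ is the state-based EBE of Mannor and Shimkin (2003).

**Definition 2.1** *A strategy of P1* attains the envelope *of a recursive estimate if, for every $\epsilon>0$,*

$$\Pr\Big\{\sup_{t\ge T}\big(r^{BR}(g_{t+1})-\hat r_t\big)>\epsilon\Big\}\to0\quad\text{as }T\to\infty,$$

*uniformly over initial states and strategies of P2.*

We call this mode of convergence almost sure convergence *at a uniform rate*.

### 2.2 Poisson's Equation and Recursive Averages

**Lemma 2.1** *Let Assumption 1 hold, and put $K=K_{f,g}$ and $\pi=\pi_{f,g}$. For $\varphi\in\mathbb R^S$, the equation*

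$$c+u=\varphi+Ku$$

*has a solution $(c,u)\in\mathbb R\times\mathbb R^S$, with $u$ unique up to an additive constant. Moreover:*

*(i) $c=\pi\cdot\varphi$ and $\mathrm{sp}(u)\le D\,\mathrm{sp}(\varphi)$.*

*(ii) If $K'$ and $\pi'$ belong to another stationary pair, then for every $s$,*

$$\Big|\frac{\pi'(s)}{\pi(s)}-1\Big|\le D\sum_x\pi'(x)\,\|K'(x,\cdot)-K(x,\cdot)\|.$$

**Proof:** Existence and uniqueness are standard, and multiplication by $\pi$ gives $c$. For $x\ne s$, the difference $u(x)-u(s)$ is the expected sum of $\varphi-c$ along the chain started at $x$, before it hits $s$. This proves (i).

For (ii), let $\varphi$ be the indicator of $s$. The same representation gives $-D\pi(s)\le u(x)-u(s)\le0$, so $\mathrm{sp}(u)\le D\pi(s)$. Multiplying the equation by $\pi'=\pi'K'$ gives $\pi'(s)-\pi(s)=\pi'(K'-K)u$, and (ii) follows. ∎

Under Assumption 1, consider the decision process in which one controller chooses both actions so as to minimize the frequency of $s$. Its optimality equation (Puterman, 1994, Chapter 8) provides a vector $u$ with

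$$1\{x=s\}+P(x,a,b)\cdot u-u(x)\ge 1/D\quad\text{for all }x,a,b.\tag{2.2}$$

Hence, under any strategies, the number of visits to $s$ in $L$ consecutive stages is at least $L/D-O(1)$ plus a sum of $L$ bounded martingale differences. In particular, every state has lower frequency at least $1/D$ almost surely.

The next lemma needs no assumption on the game. Let $C_s$ be the convex hull of the limit points of the mixed actions used by P2 on the visits to $s$. It is a random compact set.

**Lemma 2.2** *Suppose that the steps in (2.1) are bounded by a deterministic square-summable sequence. Then $\operatorname{dist}(g_t(s),C_s)\to0$ almost surely on the event $\sum_{t:s_t=s}\gamma_t=\infty$.*

**Proof:** Index the visits to $s$ by $j$. Let $p_j$ be the estimate at $s$, and $q_j$ the mixed action of P2, at visit $j$. The series $\sum_j\gamma_j(e_{b_j}-q_j)$ is an $L^2$-bounded martingale, so its tails $z_j=\sum_{i\ge j}\gamma_i(e_{b_i}-q_i)$ tend to zero. By (2.1),

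$$p_{j+1}+z_{j+1}=(1-\gamma_j)(p_j+z_j)+\gamma_j(q_j+z_j).$$

By convexity, $d_j=\operatorname{dist}(p_j+z_j,C_s)$ satisfies $d_{j+1}\le(1-\gamma_j)d_j+\gamma_j\,o(1)$. If $\sum_j\gamma_j=\infty$, this gives $d_j\to0$. ∎

## 3 The Reweighted Bayes Envelope for Irreducible Games

We first introduce smoothed best responses, then define the estimate and the strategy, and finally prove attainability.

### 3.1 Smoothed Best Responses

Fix a temperature $\eta>0$. For a mixed action $p$ of P1 and a vector $q\in\mathbb R^A$, put

$$\Omega(p)=\sum_ap(a)\log(Ap(a))\in[0,\log A],\qquad L_\eta(q)=\eta\log\Big(\frac1A\sum_ae^{q(a)/\eta}\Big).$$

The gradient of $L_\eta$ at $q$ is the Gibbs distribution $p_q(a)\propto e^{q(a)/\eta}$, and

$$p\cdot q-\eta\Omega(p)=L_\eta(q)-\eta\,\mathrm{KL}(p\,|\,p_q).\tag{3.1}$$

Define the regularized reward and its maximum by

$$R(f,g)=\sum_x\pi_{f,g}(x)\big[r(x,f,g)-\eta\Omega(f(x))\big],\qquad\rho(g)=\max_fR(f,g).$$

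Clearly

$$r^{BR}(g)-\eta\log A\le\rho(g)\le r^{BR}(g).\tag{3.2}$$

**Lemma 3.1** *For each $g$, the function $R(\cdot,g)$ has a unique maximizer $f_g$. There is a vector $w_g$ with $\mathrm{sp}(w_g)\le D$ such that, with*

$$Q_g(x,a,b)=r(x,a,b)+P(x,a,b)\cdot w_g,$$

*the mixed action $f_g(x)$ is the Gibbs distribution of $Q_g(x,\cdot,g)$, and*

$$\rho(g)+w_g(x)=L_\eta\big(Q_g(x,\cdot,g)\big)=Q_g(x,f_g,g)-\eta\Omega(f_g(x)).\tag{3.3}$$

*For all $f'\in F$ and $g'\in G$,*

$$R(f',g')-\rho(g)=\sum_x\pi_{f',g'}(x)\Big[Q_g(x,f',g')-Q_g(x,f',g)-\eta\,\mathrm{KL}\big(f'(x)\,|\,f_g(x)\big)\Big].\tag{3.4}$$

*The first equality in (3.3) determines $\rho(g)$, and determines $w_g$ up to a constant.*

**Proof:** Take a maximizer $f$. Let $(\rho(g),w)$ solve Poisson's equation for $K_{f,g}$ and the payoff $r(x,f,g)-\eta\Omega(f(x))$. Form $Q$ from $w$, and let $f^*(x)$ be the Gibbs distribution of $Q(x,\cdot,g)$. For every stationary pair, invariance gives

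$$\sum_x\pi_{f',g'}(x)\,r(x,f',g')=\sum_x\pi_{f',g'}(x)\big[Q(x,f',g')-w(x)\big].\tag{3.5}$$

By (3.1) and (3.5),

$$R(f^*,g)-\rho(g)=\eta\sum_x\pi_{f^*,g}(x)\,\mathrm{KL}\big(f(x)\,|\,f^*(x)\big).$$

The left side is nonpositive and $\pi_{f^*,g}>0$. Thus $f=f^*$, which proves (3.3).

For any solution of the first equality in (3.3), identity (3.4) follows from (3.1) and (3.5). Taking $g'=g$ shows that the constant is the maximum of $R(\cdot,g)$ and that the Gibbs strategy is the only maximizer. Lemma 2.1 then determines $w_g$ up to a constant.

Finally, $L_\eta(q)$ lies between the smallest and largest coordinates of $q$. So there is $\tilde f\in F$ with $\rho(g)+w_g(x)=Q_g(x,\tilde f,g)$ for all $x$. This is Poisson's equation with a payoff in $[0,1]$, whence $\mathrm{sp}(w_g)\le D$. ∎

We normalize $w_g$ to vanish at one fixed state. Then $|w_g|\le D$, and any two values of $Q_g$ differ by at most $1+D\le2D$.

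### 3.2 The Estimate and the Strategy

Phase $k=0,1,\dots$ consists of the stages $2^k\le t<2^{k+1}$. In this phase we use the temperature $\eta=D^2/\sqrt{2^k\log A}$.

**Definition 3.1** *The strategy $\sigma^*$ and the* reweighted estimate *start from any $g_1\in G$. At stage $t$, let $f_t=f_{g_t}$ and $\pi_t=\pi_{f_t,g_t}$. P1 draws $a_t$ from $f_t(s_t)$ and applies (2.1) with*

$$\gamma_t=\min\Big\{1,\ \frac1{t\,\pi_t(s_t)}\Big\}.\tag{3.6}$$

We have $1/t\le\gamma_t\le D/t$, and the truncation is inactive for $t\ge D$. With one state, $g_{t+1}$ is the empirical distribution and $\sigma^*$ is smooth fictitious play.

### 3.3 Attainability

**Theorem 3.2** *Let Assumption 1 hold, and let P1 use $\sigma^*$. For every strategy of P2, every initial state and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\hat r_t-r^{BR}(g_{t+1})\big|\le65D^2\sqrt{\frac{\log A}t}+4D\sqrt{\frac{\log(2t/\delta)}t}\qquad\text{for all }t\ge1.$$

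*Also, $E|\hat r_t-r^{BR}(g_{t+1})|\le(65D^2\sqrt{\log A}+2D)/\sqrt t$. In particular, $\sigma^*$ attains the envelope of the reweighted estimate.*

The proof rests on the following deterministic lemma. It shows that one update changes the envelope by an amount in which the frequency of the visited state no longer appears.

**Lemma 3.3** *Fix $\eta>0$, $t\ge2D$, $g\in G$, a state $s$ and an action $b$. Put $f=f_g$ and $\pi=\pi_{f,g}$. Obtain $g'$ from $g$ by moving $g(s)$ towards $e_b$ with step $\gamma=1/(t\pi(s))$. Then*

$$\Big|\,t\big(\rho(g')-\rho(g)\big)-\big[Q_g(s,f,b)-Q_g(s,f,g)\big]\Big|\le\frac{4D^2}t+\frac{8D^4}{\eta t},\tag{3.7}$$

$$\mathrm{sp}(w_{g'}-w_g)\le\frac{2D^3}t.\tag{3.8}$$

**Proof:** Put $d(a)=Q_g(s,a,b)-Q_g(s,a,g)$, so that $|d(a)|\le2D$. For an arbitrary $f'\in F$, write $\pi'=\pi_{f',g'}$ and

$$\theta=\frac{\pi'(s)}{\pi(s)},\qquad\zeta=\sum_x\pi'(x)\|f'(x)-f(x)\|,\qquad\kappa=\sum_x\pi'(x)\,\mathrm{KL}\big(f'(x)\,|\,f(x)\big).$$

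The inequalities of Pinsker and Jensen give $\kappa\ge2\zeta^2$. By (3.4) and the choice of $\gamma$,

$$t\big(R(f',g')-\rho(g)\big)=\theta\,f'(s)\cdot d-t\eta\kappa.\tag{3.9}$$

Row $x$ of $K_{f',g'}$ is within $\|f'(x)-f(x)\|+\gamma1\{x=s\}$ of row $x$ of $K_{f,g}$. Lemma 2.1(ii) and $t\ge2D$ therefore give

$$|\theta-1|\le D\zeta+\frac{D\theta}t\le D\zeta+\frac Dt+\frac{|\theta-1|}2 .$$

Thus $|\theta-1|\le2D\zeta+2D/t$. Also $\theta\|f'(s)-f(s)\|\le\zeta/\pi(s)\le D\zeta$. It follows that

$$\big|\theta f'(s)\cdot d-f(s)\cdot d\big|\le2D|\theta-1|+4D\,\theta\|f'(s)-f(s)\|\le8D^2\zeta+\frac{4D^2}t.$$

Take first $f'=f$ in (3.9). Then $\zeta=\kappa=0$ and $\rho(g')\ge R(f,g')$, which gives the lower bound in (3.7). Take next $f'=f_{g'}$. The upper bound follows from

$$8D^2\zeta-2t\eta\zeta^2\le\frac{8D^4}{\eta t}.$$

For (3.8), subtract the equations (3.3) for $g'$ and $g$, and apply the mean value theorem to $L_\eta$ in each state. Its gradients are probability vectors. Hence there is $\bar f\in F$ such that $u=w_{g'}-w_g$ satisfies

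$$\rho(g')-\rho(g)+u(x)=\gamma\,1\{x=s\}\,\bar f(s)\cdot d+P(x,\bar f,g')\cdot u .$$

Lemma 2.1(i) gives $\mathrm{sp}(u)\le D\cdot\gamma\cdot2D\le2D^3/t$. ∎

**Proof of Theorem 3.2:** Let $m_0$ be the least power of two with $m_0\ge4D^2$, so that $m_0<8D^2$. Consider a phase that starts at $m\ge m_0$. Write $w_t=w_{g_t}$ and

$$\xi_t=r_t+w_t(s_{t+1})-Q_{g_t}(s_t,f_t,b_t).$$

Given $\mathcal F_t$ and $b_t$, the action $a_t$ has distribution $f_t(s_t)$. So the $\xi_t$ are martingale differences, and $|\xi_t|\le2D$.

By (3.7) and the last expression in (3.3),

$$t\rho(g_{t+1})-(t-1)\rho(g_t)=r_t-\xi_t+w_t(s_{t+1})-w_t(s_t)+\epsilon_t,\tag{3.10}$$

where $|\epsilon_t|\le\eta\log A+4D^2/t+8D^4/(\eta t)$.

Sum over $m\le t\le n$, where $n<2m$. On this range $\sum 1/t\le1$. Summation by parts and (3.8) give

$$\Big|\sum_{t=m}^n\big(w_t(s_{t+1})-w_t(s_t)\big)\Big|\le2D+\sum_{t=m}^{n-1}\mathrm{sp}(w_{t+1}-w_t)\le2D+2D^3.\tag{3.11}$$

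The left side of (3.10) telescopes. By (3.2), replacing $\rho$ with $r^{BR}$ at its two ends costs at most $2m\eta\log A$. Therefore

$$\Big|n\,r^{BR}(g_{n+1})-(m-1)r^{BR}(g_m)-\sum_{t=m}^n(r_t-\xi_t)\Big|\le3m\eta\log A+\frac{8D^4}\eta+8D^3 .$$

By the choice of $\eta$, and since $m\ge4D^2$ and $A\ge2$, the right side is at most $16D^2\sqrt{m\log A}$.

Now add over the phases up to stage $t$. The sum of $\sqrt m$ over the powers of two not exceeding $t$ is at most $(2+\sqrt2)\sqrt t$. The stages before $m_0$ contribute at most $8D^2$. With $M_t=\sum_{\tau=m_0}^t\xi_\tau$, we obtain on every play

$$\big|t\,r^{BR}(g_{t+1})-t\hat r_t+M_t\big|\le65D^2\sqrt{t\log A}.$$

By Azuma's inequality, $|M_t|>4D\sqrt{t\log(2t/\delta)}$ has probability at most $\delta^2/(2t^2)$. A union bound over $t$ proves the first claim. The second follows from $EM_t^2\le4D^2t$. ∎

**Corollary 3.4** *Let Assumption 1 hold, and let P1 use $\sigma^*$.*

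*(i) Against any opponent, almost surely,*

$$\liminf_t\hat r_t\ge\min\{r^{BR}(g):g(s)\in C_s\text{ for all }s\}\ge v.$$

*If P2 uses $g\in G$, then $g_t\to g$ and $\hat r_t\to r^{BR}(g)$ almost surely.*

*(ii) Suppose that P2 uses the same construction with reward $1-r$, and let $\hat f_t$ be his estimate of P1's strategy. Then*

$$E\Big[\max_fr(f,g_{t+1})-\min_gr(\hat f_{t+1},g)\Big]\le\frac{65D^2(\sqrt{\log A}+\sqrt{\log B})+4D}{\sqrt t}.$$

*The nonnegative quantity in brackets also tends to zero almost surely.*

**Proof:** Every state has positive lower frequency and $1/t\le\gamma_t\le D/t$. Thus Lemma 2.2 applies at every state, and (i) follows from Theorem 3.2 and the continuity of $r^{BR}$. For (ii), apply Theorem 3.2 to each player. It compares each term in brackets with the same number $\hat r_t$. ∎

**Remark 1:** The order $t^{-1/2}$ cannot be improved. In matching pennies against a fair coin, every strategy has expected reward $1/2$, while the expected envelope exceeds $1/2$ by an amount of that order.

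**Remark 2:** The results cover every finite discounted game that is played in successive episodes. Suppose that after each stage, with probability $\lambda$, play restarts from a uniformly chosen state. The resulting game is irreducible, with $D=S/\lambda$. Its average reward $r(f,g)$ is the normalized discounted reward from a uniform initial state.

## 4 Single Controller Games

We now compare the reweighted estimate with two familiar averages. The first comparison holds in every irreducible game. It shows that the reweighting matters only when P1 keeps changing the dynamics. For $f\in F$, put

$$\delta_t(f)=\max_{s,b}\|P(s,f_t,b)-P(s,f,b)\|,\qquad\omega=\inf_{f\in F}\ \limsup_t\frac1t\sum_{\tau\le t}\delta_\tau(f).$$

**Proposition 4.1** *Let Assumption 1 hold, and let P1 use $\sigma^*$. There is a constant $C$, depending only on the game, such that against any opponent*

$$\limsup_t\|g_t-g_t^+\|\le C\omega\quad\text{almost surely}.$$

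*In particular, $g_t-g_t^+\to0$ if P1 does not affect the transitions, and also on the event that $f_t$ converges.*

**Proof:** Fix $f\in F$ and a pair $(x,j)\in\mathcal S\times\mathcal B$, and let $\varphi(s,b)=1\{(s,b)=(x,j)\}$. Let $(c_t,u_t)$ solve Poisson's equation for $K_{f,g_t}$ and $\varphi(\cdot,g_t)$, with $u_t$ vanishing at a fixed state. Then $c_t=\pi_{f,g_t}(x)\,g_t(j|x)$. Put

$$d_t=\varphi(s_t,b_t)+P(s_t,f,b_t)\cdot u_t-u_t(s_t)-c_t .$$

Subtracting consecutive equations shows that $(c_{t+1}-c_t,\,u_{t+1}-u_t)$ solves Poisson's equation for $K_{f,g_{t+1}}$, with payoff $\gamma_td_t$ at $s_t$ and zero elsewhere. Hence $u_{t+1}-u_t=O(1/t)$, and for $t\ge D$,

$$t(c_{t+1}-c_t)=\frac{\pi_{f,g_{t+1}}(s_t)}{\pi_t(s_t)}\,d_t .$$

By Lemma 2.1(ii), the ratio is $1+O(\delta_t(f)+1/t)$. Consequently

$$tc_{t+1}-(t-1)c_t=\varphi(s_t,b_t)+P(s_t,f_t,b_t)\cdot u_t-u_t(s_t)+O(\delta_t(f)+1/t).$$

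The term $P(s_t,f_t,b_t)\cdot u_t$ differs from $u_t(s_{t+1})$ by a bounded martingale difference. Let $y_t(x,j)$ be the frequency of $(x,j)$ in the first $t$ stages. Summing as in (3.11), we find that almost surely

$$\limsup_t\big|\pi_{f,g_{t+1}}(x)\,g_{t+1}(j|x)-y_t(x,j)\big|\le C'\limsup_t\frac1t\sum_{\tau\le t}\delta_\tau(f).$$

Summation over $j$ gives a bound of the same form for $\pi_{f,g_{t+1}}(x)-\sum_jy_t(x,j)$. Both terms of this difference have lower limit at least $1/D$. Dividing therefore gives such a bound for $\|g_{t+1}-g^+_{t+1}\|$.

The constants do not depend on $f$. To conclude, let $f$ range over a countable dense subset of $F$ and use $|\delta_t(f)-\delta_t(f')|\le\|f-f'\|$. ∎

Thus, when P2 alone controls the transitions of an irreducible game, Theorem 3.2 yields the original EBE. In the opposite case the estimate removes the sampling bias caused by P1's own choices.

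**Proposition 4.2** *Let Assumption 1 hold. Suppose that $P(s,a,b)$ does not depend on $b$ and that every $K_{f,g}$ is aperiodic. Let P2 draw $b_t$ from $q_t(s_t)$, where $q_1,q_2,\ldots\in G$ is a fixed sequence. Under $\sigma^*$, almost surely,*

$$g_{t+1}-\frac1t\sum_{\tau\le t}q_\tau\to0\qquad\text{and}\qquad\hat r_t-\max_f\frac1t\sum_{\tau\le t}r(f,q_\tau)\to0.$$

**Proof:** Fix $s$. For $t\ge D$, the update rule reads

$$X_t:=t\,g_{t+1}(s)-(t-1)g_t(s)=g_t(s)+\frac{1\{s_t=s\}}{\pi_t(s)}\big(e_{b_t}-g_t(s)\big).$$

These vectors are bounded. Within a phase, (3.8) shows that $Q_{g_t}(x,\cdot,g_t)/\eta$ changes by $O(t^{-1/2})$ per stage. So $f_t$, $\pi_t$ and $g_t$ change by $O(t^{-1/2})$ per stage.

By aperiodicity and compactness, the rows of $K_{f,g}^L$ are within $\epsilon_L$ of $\pi_{f,g}$, where $\epsilon_L\to0$ does not depend on $f$. Fix $L$, and suppose that $t-L$ and $t$ lie in the same phase. Then

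$$\Pr(s_t=s\mid\mathcal F_{t-L})=\pi_{t-L}(s)+O(\epsilon_L)+o(1),$$

and hence $E[X_t\mid\mathcal F_{t-L}]=q_t(s)+O(\epsilon_L)+o(1)$. The excluded stages have density zero.

Along each residue class modulo $L+1$, the vectors $X_t-E[X_t\mid\mathcal F_{t-L}]$ are bounded martingale differences, so their averages vanish. Averaging over $t$ and letting $L\to\infty$ proves the first claim. The second follows from Theorem 3.2, because $r(f,\cdot)$ is now affine. ∎

**Remark 3:** After rescaling the rewards, the counterexample of Mannor and Shimkin (2003, Section 5) is a game of this type. Against an oblivious opponent, the reweighted envelope there is the benchmark of Even-Dar et al. (2009).

## 5 Other Gains Give Unattainable Envelopes

One might suspect that many reweightings would serve equally well. Consider any estimate (2.1) with

$$\gamma_t=\min\{1,\ c_t(s_t,g_t)/t\},\tag{5.1}$$

where the *gains* $c_t:\mathcal S\times G\to[c_-,c_+]\subset(0,\infty)$ are deterministic functions.

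For $g^\circ\in G$, put $\rho^\circ=r^{BR}(g^\circ)$. The optimality equation against $g^\circ$ provides a vector $w^\circ$ such that

$$\Lambda(x,a,b)=r(x,a,b)+P(x,a,b)\cdot w^\circ-w^\circ(x)-\rho^\circ$$

satisfies $\max_a\Lambda(x,a,g^\circ)=0$ for every $x$. As in (3.5),

$$r(f,g)-\rho^\circ=\sum_x\pi_{f,g}(x)\,\Lambda(x,f,g).\tag{5.2}$$

Call $g^\circ$ *regular* if it is fully mixed and the maximizing action $f^\circ(x)$ is unique in every state. Call a state $s$ *relevant* if $\Lambda(s,f^\circ,b)$ is not constant in $b$.

**Theorem 5.1** *Let Assumption 1 hold, let $g^\circ$ be regular, and let $s$ be relevant. Suppose that $c_t(s,g)\to c$ as $t\to\infty$ and $g\to g^\circ$ jointly. If some strategy of P1 attains the envelope of the estimate (5.1), then*

$$c=1/\pi_{f^\circ,g^\circ}(s).$$

The reweighted estimate satisfies the hypothesis on the gains. Indeed, $f_g$ is $\eta\log A$-optimal against $g$, and by (5.2) the only best response to $g^\circ$ is $f^\circ$. So $f_g\to f^\circ$ as $\eta\to0$ and $g\to g^\circ$.

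**Proof:** Write $\pi^\circ=\pi_{f^\circ,g^\circ}$, and suppose that $c\pi^\circ(s)\ne1$. Let $q$ agree with $g^\circ$ except that $q(s)=g^\circ(s)+z$, where $z$ is a small vector with coordinate sum zero. Put $\beta=\Lambda(s,f^\circ,q)$. By regularity and relevance, we can choose $z$ so that

$$q\in G,\qquad\max_a\Lambda(s,a,q)=\beta,\qquad(c\pi^\circ(s)-1)\beta>0.$$

Fix any strategy of P1 and a small $\alpha>0$. Let P2 play $g^\circ$ up to stage $T$, and then $q$ up to $T'=\lfloor(1+\alpha)T\rfloor$. Let $N$ count the visits to $s$ in $(T,T']$. By (2.2), $\alpha/(2D)\le N/T\le\alpha$ with probability tending to one as $T\to\infty$.

Below, $o(\alpha)$ stands for a term bounded by $\alpha\epsilon(\alpha)$ with probability tending to one as $T\to\infty$. Here $\epsilon$ is a deterministic positive function with $\epsilon(\alpha)\to0$ as $\alpha\to0$.

The conditional mean of $r_t-\rho^\circ+w^\circ(s_{t+1})-w^\circ(s_t)$ is at most zero for $t\le T$. It is at most $\beta1\{s_t=s\}$ for $T<t\le T'$. Summing gives

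$$\hat r_{T'}\le\rho^\circ+\beta N/T+o(\alpha).\tag{5.3}$$

By Lemma 2.2, $g_{T+1}\to g^\circ$ in probability. During $(T,T']$ the estimate moves by at most $c_+\alpha$. Each step taken at $s$ in this interval is therefore $c/T$, up to a relative error that vanishes with $\alpha$. Split the direction of each update as

$$e_{b_t}-g_t(s_t)=\big(e_{b_t}-q(s_t)\big)+\big(q(s_t)-g^\circ(s_t)\big)+\big(g^\circ(s_t)-g_t(s_t)\big).$$

The first terms contribute a martingale of variance $O(1/T)$, and the third contribute $o(\alpha)$. Hence $g_{T'+1}-g^\circ$ equals $cNz/T+o(\alpha)$ at $s$, and $o(\alpha)$ elsewhere.

Since $\Lambda(x,f^\circ,g^\circ)=0$ for all $x$, equation (5.2) gives

$$r^{BR}(g_{T'+1})\ge r(f^\circ,g_{T'+1})=\rho^\circ+c\pi^\circ(s)\beta N/T+o(\alpha).$$

Subtracting (5.3), we see that with probability tending to one the regret at $T'$ is at least

$$(c\pi^\circ(s)-1)\beta\,\frac\alpha{2D}+o(\alpha).$$

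For small fixed $\alpha$, this is bounded away from zero. As $T$ is arbitrarily large, Definition 2.1 is violated. ∎

## 6 Games Without Recurrence Conditions

We now drop Assumption 1. The long-run expected average reward $r_x(f,g)$ may depend on the initial state $x$, and we use

$$\underline r(g)=\min_x\max_fr_x(f,g).$$

This function may be discontinuous. We therefore ask P1 to approach its epigraph

$$\mathcal E=\{(z,g)\in\mathbb R\times G:z\ge\underline r(g)\}.$$

The strategy plans as if the game restarted, rarely, from the state that currently looks worst. No restart takes place in the actual play.

In phase $k$, put $\lambda=\eta=\lambda_k=(\log(k+3))^{-1/3}$. For $g\in G$, let $w_g$ be the fixed point of the contraction

$$w(x)=L_\eta\big(r(x,\cdot,g)+(1-\lambda)P(x,\cdot,g)\cdot w\big).\tag{6.1}$$

Then $0\le w_g\le1/\lambda$. Let $f_g$ be the associated Gibbs strategy. For each state $x$, define

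$$\nu_x=(1-\lambda)e_x+\lambda\cdot\text{uniform},\qquad P^x=(1-\lambda)P+\lambda\nu_x,\qquad\rho^x(g)=\lambda\,\nu_x\cdot w_g.$$

The game with kernel $P^x$ is irreducible, with constant $D_k=S/\lambda_k^2$. By (6.1), the pair $(\rho^x(g),w_g)$ solves (3.3) for that game. Its smoothed best response is $f_g$, whatever $x$ is.

At stage $t$, P1 plays $f_t=f_{g_t}$. He picks a state $x_t$ minimizing $\rho^x(g_t)$. He then updates by (2.1) and (3.6), where $\pi_t$ is now the invariant distribution of $(f_t,g_t)$ under $P^{x_t}$.

**Theorem 6.1** *Let P1 use this strategy in an arbitrary finite stochastic game.*

*(i) The set $\mathcal E$ is closed, and the distance from $(\hat r_t,g_{t+1})$ to $\mathcal E$ tends to zero almost surely, at a uniform rate. If $\underline r$ is continuous, then Definition 2.1 holds with $\underline r$ in place of $r^{BR}$.*

*(ii) Suppose that P1 has a strategy that reaches a fixed state $0$ almost surely, from every state and against every opponent. Then $\underline r(g)=\max_fr_0(f,g)$ for all $g\in G$. Moreover, against every stationary strategy $g$,*

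$$\liminf_t\hat r_t\ge\max_fr_0(f,g)\quad\text{almost surely}.$$

The hypothesis of (ii) is P1's half of the reachability assumption of Mannor and Shimkin (2003). Under it, $\underline r$ is exactly their best-response reward.

For the proof, let $V_\lambda(x,g)$ be the maximal expectation of $\sum_t\lambda(1-\lambda)^{t-1}r_t$ against $g$ from $x$. Put $h_\lambda(g)=\min_xV_\lambda(x,g)$.

**Lemma 6.2** *The functions $h_\lambda$ are continuous and converge pointwise to $\underline r$ as $\lambda\to0$. For $\lambda'\le\lambda$,*

$$0\le h_{\lambda'}-h_\lambda\le1-\lambda'/\lambda.$$

**Proof:** Continuity and convergence are standard facts about finite decision processes (Puterman, 1994). The two geometric distributions of stage weights are within total variation distance $1-\lambda'/\lambda$, which gives the upper bound.

For the lower bound, fix $g$. Let $T_\lambda$ be the discounted Bellman operator, with fixed point $u=V_\lambda(\cdot,g)/\lambda$. Put $h=h_\lambda(g)$ and $c=h/\lambda'-h/\lambda$. Since $u\ge h/\lambda$,

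$$T_{\lambda'}(u+c)\ge u+(\lambda-\lambda')h/\lambda+(1-\lambda')c=u+c.$$

Monotonicity gives $V_{\lambda'}(\cdot,g)/\lambda'\ge u+c\ge h/\lambda'$. ∎

**Proof of Theorem 6.1:** (i) All but finitely many phases satisfy $2^k\ge2D_k$. Fix one of them, and put $\rho=\min_x\rho^x$ and $w_t=w_{g_t}$. By the choice of $x_t$,

$$\rho(g_{t+1})-\rho(g_t)\le\rho^{x_t}(g_{t+1})-\rho^{x_t}(g_t).$$

Lemma 3.3 is deterministic, so we may apply it to the kernel $P^{x_t}$. Together with (3.3) and $\Omega\ge0$, it gives

$$t\big(\rho(g_{t+1})-\rho(g_t)\big)\le r(s_t,f_t,b_t)+(1-\lambda)P(s_t,f_t,b_t)\cdot w_t-w_t(s_t)+\epsilon_t,$$

where $\epsilon_t=(4D_k^2+8D_k^4/\lambda)/t$. We also have

$$\rho(g_t)\le\rho^{s_t}(g_t)\le\lambda w_t(s_t)+\lambda.$$

Adding the last two inequalities yields

$$t\rho(g_{t+1})-(t-1)\rho(g_t)\le r_t-\xi_t+(1-\lambda)\big(w_t(s_{t+1})-w_t(s_t)\big)+\lambda+\epsilon_t.\tag{6.2}$$

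Here $\xi_t$ is $r_t+(1-\lambda)w_t(s_{t+1})$ minus its conditional mean given $\mathcal F_t$ and $b_t$ in the actual game. It is a martingale difference bounded by $1/\lambda_k$.

Sum (6.2) over any initial part of the phase. The bound (3.11) applies with $D_k$, since it is unaffected by the normalization of $w_t$. The terms other than $r_t-\xi_t$ then total at most

$$2^k\lambda_k+8D_k^4/\lambda_k+8D_k^3=o(2^k).$$

Comparing (6.1) with the Bellman equation gives $V_\lambda-\eta\log A\le\lambda w_g\le V_\lambda$. Hence $|\rho-h_{\lambda_k}|\le\lambda_k(1+\log A)$. By Lemma 6.2, $|h_{\lambda_k}-h_{\lambda_{k-1}}|\le1-\lambda_k/\lambda_{k-1}\to0$. So replacing $\rho$ by $h_{\lambda_k}$, and passing between phases, cost a further $o(2^k)$ in phase $k$.

Adding over the phases, we obtain for $t$ in phase $k$

$$h_{\lambda_k}(g_{t+1})\le\hat r_t-\frac1t\sum_{\tau\le t}\xi_\tau+o(1),\tag{6.3}$$

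where the last term is deterministic. By Azuma's inequality and a union bound, the average of the $\xi_\tau$ vanishes almost surely at a uniform rate.

By Lemma 6.2, the continuous functions $h_{\lambda_k}$ increase to $\underline r$, so $\mathcal E$ is closed. The compact sets $\{(z,g):h_{\lambda_k}(g)\le z\le1\}$ decrease to a subset of $\mathcal E$, so their maximal distance from $\mathcal E$ tends to zero. With (6.3), this proves the first assertion. If $\underline r$ is continuous, then $h_{\lambda_k}\to\underline r$ uniformly by Dini's theorem, and (6.3) gives the second.

(ii) From any state, P1 can first reach $0$ and then play optimally against $g$. Thus the minimum in the definition of $\underline r$ is achieved at $0$.

Let P2 use $g$, and let $\mathcal S_0$ be the set of states that P1 can reach from $0$ with positive probability against $g$. By (6.1), in phase $k$ each action of P1 has probability at least

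$$p_k=A^{-1}\exp(-\lambda_k^{-2})=k^{-o(1)}.$$

Fix $s\in\mathcal S_0$. There is a path of fewer than $2S$ steps from any state to $s$, through $0$. Hence, for a constant $c>0$ depending on $g$, each block of $2S$ stages inside phase $k$ contains a visit to $s$ with conditional probability at least $(cp_k)^{2S}$.

Phase $k$ contains $\lfloor2^k/(2S)\rfloor$ disjoint blocks, and in it $\gamma_t\ge2^{-k-1}$. Since $\sum_kp_k^{2S}=\infty$, Lévy's conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_{t:s_t=s}\gamma_t=\infty$ almost surely. The bounds $\gamma_t\le D_k/t$ are square-summable. So $g_t(s)\to g(s)$ by Lemma 2.2.

Every limit point $g'$ of the estimates thus agrees with $g$ on $\mathcal S_0$. Play from $0$ against $g$ never leaves $\mathcal S_0$, so $\underline r(g')=\underline r(g)$. Part (i) completes the proof. ∎

**Remark 4:** Theorem 6.1(i) implies that P1 secures the smallest value over initial states. If the value depends on the initial state, we do not claim that he secures the value of the state where play began.

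## 7 Conclusion and Open Questions

In irreducible stochastic games, the best-response reward can serve as a regret benchmark without being convexified. What has to change is the weight given to each observation: it should be set by the visits that the current model predicts. With that weight, smooth fictitious play keeps its classical guarantees, namely vanishing regret against any opponent and convergence in zero-sum self-play.

Several questions remain. We have not shown that the reweighted envelope dominates the convex hull of the EBE on every play, and we do not know when one strategy can attain both. The dependence on $D$ in Theorem 3.2 may not be optimal. The proof uses smoothing in an essential way, and leaves open whether exact best responses with the same steps converge in self-play. Finally, it would be useful to have a version for unknown transitions or unobserved actions of the opponent. The natural candidate divides by the predicted number of visits to a state-action pair.
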